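\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Mn}{M$^\natural$}
\newcommand{\Dmin}{\Delta_{\min}}
\newcommand{\bp}{\noindent{\bf Proof.}\ }
\newcommand{\ep}{\hfill $\Box$}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}

\title{\Mn-Concave Bandits:\\ Square-Root Regret through Unimodality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic bandits in which an arm is a bundle of at most $K$ units of $N$ goods, and the mean reward is an unknown \Mn-concave function of the bundle. This class contains gross substitutes valuations and valuated matroids. The best known regret bound with polynomial dependence on $K$ and $N$ is $O(KN^{1/3}T^{2/3})$, due to Oki and Sakaue, whose work leaves open whether the rate $\sqrt{T}$ is attainable. We show that it is. We propose LEX, a polynomial-time algorithm that explores only around a leader, as in unimodal bandits, and whose regret is $O(K^{3/2}\sqrt{NT})$. For every fixed $K$, this is minimax optimal in $N$ and $T$. An unknown amount $C$ of adversarial corruption adds only $O(KC)$ to the regret. For large budgets, a variant achieves $O(N^3\sqrt{T\log(2K)})$. Finally, we show that if the budget is replaced by a partition matroid constraint, unimodality is lost, and no exponent below $2/3$ is attainable with polynomial dependence on $N$.
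\end{abstract}

\section{Introduction}

In many bandit problems, the decision maker selects a combination of items and observes a single noisy reward for the whole combination. The number of arms is then exponential, and useful guarantees require some structure. Linear rewards admit regret of order $\sqrt{T}$ with a polynomial coefficient \cite{abl14}, but they cannot express substitution between items. Submodular rewards can, but they are hard to maximize exactly. Even against a greedy benchmark, they force either a $T^{2/3}$ rate or an exponential coefficient \cite{tjj24}.

\Mn-concave functions \cite{ms99,murota03} lie between these two classes. On the Boolean cube they correspond to the gross substitutes valuations of economics \cite{kc82,fy03}. They also include assignment valuations, matroid rank functions, separable concave resource allocation objectives, and values of concave network flow problems. They can be maximized exactly in polynomial time, although they have no polynomial-size description in general.

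Oki and Sakaue \cite{os24} introduced the corresponding bandit problem. For $N$ goods and a budget of $K$ units, they obtained simple regret $O(K^{3/2}\sqrt{N/T})$ and cumulative regret $O(KN^{1/3}T^{2/3})$. Their algorithm builds a bundle greedily from the empty one. Small bundles may be far from optimal, so each exploration round may cost a constant, and this produces the exponent $2/3$. It has remained open whether this loss is inherent, as for submodular rewards, or whether regret $\mathrm{poly}(K,N)\sqrt{T}$ is possible.

We settle this question using the principle behind the OSUB algorithm of Combes and Proutiere \cite{cp14}: if every suboptimal arm has a better neighbor, exploration can be confined to the neighborhood of a leader. Here the neighbors of a bundle are obtained by exchanging one unit. Since the leader is itself among the candidates, exploration becomes cheaper as the leader improves.

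\medskip\noindent{\bf Our contributions.}

(a) We quantify unimodality by a steepness parameter $\kappa$ and a block size $b$. We show that the worst-case regret under this structure is $\Theta(\kappa^{3/2}\sqrt{bT})$, with an upper bound that is independent of the number of arms. It is attained by LEX (Leader EXchange), an algorithm that does not need to know $T$.

(b) For \Mn-concave rewards, LEX has regret $O(K^{3/2}\sqrt{NT})$. The standard lower bound for linear rewards is $\Omega(\sqrt{KNT})$ when $K\le N/2$. Hence the dependence on $N$ and $T$ is optimal, with no logarithmic factor. We do not determine the optimal exponent of $K$.

(c) An unknown total corruption $C$ adds $O(KC)$ to the regret of LEX. The coefficient $K$ cannot in general be reduced by more than a logarithmic factor.

(d) For large budgets, exchanging several units at a time gives regret $O(N^3\sqrt{T\log(2K)})$.

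(e) For gross substitutes valuations under a partition matroid constraint, we prove a lower bound of order $\min\{T^{2/3}N^{-1/3},2^{N/4}\sqrt{T}\}$, although the offline problem is tractable.

\section{Related work}

Unimodal bandits on graphs were studied by Yu and Mannor \cite{ym11} and by Combes and Proutiere \cite{cp14}. The latter show that the asymptotic regret depends only on the neighbors of the best arm, and they attain it by running an index rule around the empirical leader. Their finite-time bound contains a gap-dependent term for every arm. In our problem the sum of these terms is exponentially large, so the bound does not answer the question above. The leader principle has since been used for rank-one bandits \cite{tkvc20}, ranking \cite{ggfl21}, and matroid bandits with linear rewards \cite{dg25}. In each of these models, polynomially many parameters describe all the rewards, which is not so here.

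The closest work is \cite{os24}, whose model we adopt. To our knowledge, its cumulative regret bound has not been improved. Like that work, we run a minimax-optimal bandit algorithm on a small set of bundles and retain a randomly chosen play. The differences are the sets that are explored and the schedule on which they change. The same paper shows that, for adversarially chosen \Mn-concave functions, no polynomial-time algorithm has regret $\mathrm{poly}(N)T^{1-c}$ with $c>0$. Our corruption bound concerns a regime between its two settings.

Benad\`e, Das and Lavastida \cite{bdl26} convert offline local search into bandit algorithms with $O(\log^3T)$ approximate regret, with applications to scheduling, minimum-cost matroid bases and clustering. Nikolaou and Terzi \cite{nt26} obtain $(1-1/e)$-regret of order $\sqrt{T}$ for monotone submodular bandits. Our benchmark is the exact optimum, and we do not assume monotonicity.

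Two further ingredients are borrowed. The local learner is Tsallis-INF \cite{zs21}. The fact that single exchanges control the optimality gap of an \Mn-concave function is classical \cite[Chapter 6]{murota03}; we prove the form that we need.

\section{Model and Objectives}

Let $e_1,\dots,e_N$ be the unit vectors of $\ZZ^N$. The domain of $f:\ZZ^N\to[0,1]\cup\{-\infty\}$ is the set where $f$ is finite. The function $f$ is \emph{\Mn-concave} if, for all $x,y$ in its domain and all $i$ with $x_i>y_i$,
\[
f(x)+f(y)\le\max\Big\{f(x-e_i)+f(y+e_i),\ \max_{j:\,x_j<y_j}\big[f(x-e_i+e_j)+f(y+e_i-e_j)\big]\Big\}.
\]
We assume that the domain lies in $\ZZ_{\ge0}^N$. Given an integer budget $K\ge1$, the set of arms is
\[
\cX=\{x\in\operatorname{dom}f:\ x_1+\dots+x_N\le K\}.
\]
The decision maker can test membership in $\cX$ and knows one of its elements, but does not know the values of $f$. In \cite{os24} the known element is $0$. We do not require $0\in\cX$, so valuated matroids are also covered.

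\subsection{Exchange structure and steepness}

Append to each arm the slack coordinate $x_0=K-\sum_{i\ge1}x_i$. Arms are now nonnegative vectors indexed by $V=\{0,\dots,N\}$ whose coordinates sum to $K$. Let $\mu$ equal $f$ on $\cX$ and $-\infty$ elsewhere, and write $d_{ij}=e_j-e_i\in\ZZ^V$. In this notation, \cite[Theorem 4.2]{ms99} gives the following; see also \cite[Proposition 2.1]{os24}.

\begin{fact}\label{fact:exc}
For all $x,y\in\cX$ and $i\in V$ with $x_i>y_i$, there is $j\in V$ with $x_j<y_j$ such that
\[
\mu(x)+\mu(y)\le\mu(x+d_{ij})+\mu(y-d_{ij}).
\]
In particular, $x+d_{ij}$ and $y-d_{ij}$ belong to $\cX$.
\end{fact}

Our algorithm uses only one consequence of this property, which makes sense for any finite set $\cX$ and any $\mu:\cX\to[0,1]$. Let $x^\star$ be a maximizer of $\mu$, and let $\Delta(x)=\mu(x^\star)-\mu(x)$. A \emph{block system of size $b$} assigns to each arm $x$ a known distribution $Q_x$ over sets $A\subseteq\cX$ with $x\in A$ and $|A|\le b$. For $\kappa\ge1$, we call $\mu$ \emph{$\kappa$-steep} if
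\begin{equation}\label{eq:steep}
\EE_{A\sim Q_x}\Big[\max_{y\in A}\mu(y)-\mu(x)\Big]\ \ge\ \frac{\Delta(x)}{\kappa}\qquad\text{for all }x\in\cX.
\end{equation}
Unimodality asks that a suboptimal arm have a better neighbor. Steepness asks that the improvement be proportional to the remaining gap.

The \emph{unit exchange system} draws $i\in V$ with probability $x_i/K$ and returns the block
\[
A_i(x)=\{x+d_{ij}:j\in V\}\cap\cX .
\]
This block contains $x$ (take $j=i$), and the system has size $N+1$.

\begin{lemma}\label{lem:unit}
\Mn-concave rewards are $K$-steep for the unit exchange system.
\end{lemma}

\subsection{Stochastic and corrupted environments}

In round $t$, the decision maker selects $x(t)\in\cX$ and observes
\[
Y(t)=\mu(x(t))+\omega_t(x(t))+\xi_t .
\]
The noise variables $\xi_t$ are i.i.d.\ with mean $0$ and variance at most $1$, and $\xi_t$ is independent of $x(t)$, of $\omega_t$ and of the past. This includes the i.i.d.\ $1$-sub-Gaussian noise of \cite{os24}.

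In a \emph{stochastic} environment, $\omega_t=0$. In a \emph{$C$-corrupted} environment, an adversary chooses $\omega_t:\cX\to\mathbb{R}$ knowing $\mu$ and the past, but before $x(t)$ is drawn. It must respect $\sum_{t\le T}\max_x|\omega_t(x)|\le C$. The value of $C$ is not revealed.

\subsection{Regret}

In both environments, the regret of an algorithm $\pi$ is $R^\pi(T)=\EE\sum_{t=1}^T\Delta(x(t))$. We seek an efficient algorithm with $R^\pi(T)\le\mathrm{poly}(K,N)\sqrt{T}$ on every stochastic instance. Below, $c$ denotes a positive universal constant that may change between statements. Proofs are given in the appendix.

\section{Stochastic environments}

We first state two lower bounds, then describe LEX and bound its regret.

\subsection{Lower bounds on regret}

Linear functions on a partition matroid are \Mn-concave. The usual multi-task construction (see, e.g., \cite{abl14}) therefore applies. We record it as a benchmark.

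\begin{theorem}\label{th:lowlin}
Let $N\ge2$, $k=\min\{K,\lfloor N/2\rfloor\}$ and $T\ge kN$. For every algorithm $\pi$, there is an \Mn-concave instance with standard Gaussian noise on which $R^\pi(T)\ge\sqrt{kNT}/12$.
\end{theorem}

The next result limits what can be deduced from steepness alone.

\begin{theorem}\label{th:lowsteep}
Let $\kappa\ge20$, $b\ge34$ and $T\ge\kappa^3b$. There are a set of arms and a block system of size $b$ such that, for every algorithm $\pi$, some $\kappa$-steep reward function with standard Gaussian noise gives $R^\pi(T)\ge c\,\kappa^{3/2}\sqrt{bT}$.
\end{theorem}

In this construction, the arms form a tree whose levels must be learned one after another. The instances are not \Mn-concave, so the theorem does not strengthen Theorem~\ref{th:lowlin} for that class.

\subsection{The LEX Algorithm}

LEX works in phases. In each phase it draws a block around the leader and runs a new copy of Tsallis-INF \cite{zs21} on that block. In its $n$-th round on a block $A$, Tsallis-INF samples from the distribution $p$ on $A$ that maximizes
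\[
\sum_{y\in A}\big(2\sqrt{np_y}-p_y\widehat S_y\big),
\]
where $\widehat S_y$ is the importance-weighted estimate of the cumulative loss of $y$. To obtain losses in $[0,1]$, we use the projection $\chi(u)=\max\{-2,\min\{u,3\}\}$.

\medskip\hrule\smallskip
\noindent{\bf Algorithm} LEX
\smallskip\hrule\smallskip
\noindent Input: a block system $(Q_x)$ of size $b$, the parameter $\kappa$, and any arm $L_1$.\\
Set $q=1+1/(2\kappa)$. For $s=1,2,\dots$:
\begin{enumerate}
\item Draw a block $A_s\sim Q_{L_s}$.
\item Run a new copy of Tsallis-INF on $A_s$ for $n_s=\lceil bq^{s-1}\rceil$ rounds, with losses $(3-\chi(Y(t)))/5$.
\item Draw one of these $n_s$ rounds uniformly, and let $L_{s+1}$ be the arm played in that round.
\end{enumerate}
\hrule\medskip

With the unit exchange system, a phase needs at most $N+1$ membership tests, and a round needs one Tsallis-INF update on at most $N+1$ arms. No reward statistics are kept from one phase to the next.

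\subsection{Finite-time analysis of LEX}

\begin{theorem}\label{th:main}
Let $\mu$ be $\kappa$-steep for a block system of size $b$. In a stochastic environment, for all $T\ge1$,
\[
R^{\mathrm{LEX}}(T)\le c\,\kappa^{3/2}\sqrt{bT}.
\]
If moreover $\Dmin=\min_{x\ne x^\star}\Delta(x)>0$, then for all $T\ge2$,
\[
R^{\mathrm{LEX}}(T)\le c\,\frac{\kappa^2b\,(\kappa+\log T)\log T}{\Dmin}.
\]
\end{theorem}

The first bound matches Theorem~\ref{th:lowsteep}. Its proof does not count how often each arm leads, since that would introduce $|\cX|$. It follows the expected gap of the leader and the regret within the current block:
\[
a_s=\EE\,\Delta(L_s),\qquad
r_s=\EE\sum_{t\in\text{phase }s}\Big(\max_{y\in A_s}\mu(y)-\mu(x(t))\Big).
\]

\begin{lemma}\label{lem:rec}
Let $\mu$ be $\kappa$-steep. In either environment, the expected regret of phase $s$ equals $n_sa_{s+1}$, and
\[
a_{s+1}\le\Big(1-\frac1\kappa\Big)a_s+\frac{r_s}{n_s}.
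\]
\end{lemma}

The phases lengthen more slowly than the gap contracts. As a result, a unit of regret incurred inside a block causes only $O(\kappa)$ regret over the whole run. The local regrets $r_s=O(\sqrt{bn_s})$ add up to $O(\sqrt{\kappa bT})$, which gives the first bound. Combining the theorem with Lemma~\ref{lem:unit} yields our main result.

\begin{corollary}\label{cor:main}
On every stochastic \Mn-concave instance, LEX with the unit exchange system and $\kappa=K$ satisfies
\[
R^{\mathrm{LEX}}(T)\le c\,K^{3/2}\sqrt{NT}\qquad\text{for all }T\ge1.
\]
If the optimum is unique and $T\ge2$, then also $R^{\mathrm{LEX}}(T)\le cK^2N(K+\log T)\log T/\Dmin$.
\end{corollary}

The bound of \cite{os24} is of order $T(K^3N/T)^{1/3}$, and ours is of order $T(K^3N/T)^{1/2}$. The improvement thus covers the whole range $T>K^3N$ in which either bound is informative. Recommending a uniformly chosen past arm also recovers the simple regret bound of \cite{os24}.

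\section{Corrupted environments}

The recursion of Lemma~\ref{lem:rec} does not depend on the cause of the local regret. LEX therefore tolerates corruption without any modification.

\begin{theorem}\label{th:corr}
Let $\mu$ be $\kappa$-steep for a block system of size $b$. In a $C$-corrupted environment,
\[
R^{\mathrm{LEX}}(T)\le c\,\kappa^{3/2}\sqrt{bT}+24\kappa C.
\]
For \Mn-concave rewards, this is $O(K^{3/2}\sqrt{NT}+KC)$.
\end{theorem}

Some amplification of the corruption is unavoidable. We show this by hiding the optimum, as is done for misspecified linear bandits \cite{lsw20}.

\begin{proposition}\label{prop:corr}
Let $N=K^2$, let $1\le h\le K/2$ be an integer, and let $T=2^{h-1}$. For every algorithm $\pi$, there is an \Mn-concave instance with $C\le hT/K$ on which $R^\pi(T)\ge T/4$.
\end{proposition}

Suppose that an algorithm guarantees regret $p(K,N)\sqrt{T}+\lambda(K)C$ for a polynomial $p$. For large $K$, choose $h=O(\log K)$ such that $p(K,K^2)\le\sqrt{T}/8$. The proposition then gives $\lambda(K)\ge K/(8h)=\Omega(K/\log K)$.

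\section{Large budgets}

In resource allocation, $K$ may be much larger than $N$, and moving one unit at a time is slow. The \emph{dyadic exchange system} draws an ordered pair $(i,j)$ of distinct elements of $V$ uniformly, and returns
\[
\{x\}\cup\big(\{x+2^hd_{ij}:h=0,\dots,\lfloor\log_2K\rfloor\}\cap\cX\big).
\]
It has size $\lfloor\log_2K\rfloor+2$.

\begin{lemma}\label{lem:dyadic}
For \Mn-concave rewards and every $x\in\cX$,
\begin{equation}\label{eq:lines}
\Delta(x)\le\sum_{i\ne j}\ \max_{\alpha\in\ZZ_{\ge0}}\big[\mu(x+\alpha d_{ij})-\mu(x)\big].
\end{equation}
Moreover, $\mu$ is $2N(N+1)$-steep for the dyadic exchange system.
\end{lemma}

Inequality \eqref{eq:lines} is related to Murota's multiple exchange property \cite{murota18}. We derive it directly from Fact~\ref{fact:exc}. Theorem~\ref{th:corr} now gives:

\begin{corollary}
On every \Mn-concave instance, LEX with the dyadic exchange system and $\kappa=2N(N+1)$ has regret $O\big(N^3\sqrt{T\log(2K)}+N^2C\big)$.
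\end{corollary}

\section{Matroid constraints}

A gross substitutes valuation can also be maximized in polynomial time under a matroid constraint \cite{murota96}. Its restriction to the feasible sets need not be \Mn-concave, however, and single exchanges may fail to improve a suboptimal set. This changes the attainable rate.

\begin{theorem}\label{th:matroid}
Let $\ell\ge3$ and $T\ge(\ell+1)^2$. Divide $N=2\ell$ items into pairs, and let the arms be the sets that contain at most one item of each pair. For every algorithm $\pi$, there is a gross substitutes valuation with values in $[0,1]$ such that, under standard Gaussian noise,
\[
R^\pi(T)\ge\frac1{16}\min\Big\{\frac{T^{2/3}}{(\ell+1)^{1/3}},\ \sqrt{2^\ell T}\Big\}.
\]
\end{theorem}

Taking $T=2^\ell$ rules out every bound $\mathrm{poly}(N)T^a$ with $a<2/3$. In our instances, all maximal feasible sets except the optimum have the same value. The decision maker must either search through these sets or pay to observe smaller ones. Tajdini, Jain and Jamieson \cite{tjj24} use the same trade-off for submodular rewards; here we realize it with assignment valuations.

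\section{Conclusion}

\Mn-concave bandits admit regret of order $\sqrt{T}$ in polynomial time, with a polynomial coefficient and with tolerance to corruption. The reason is a quantitative form of unimodality, which allows all exploration to take place around an improving leader. For $K\le N/2$ and $T\ge KN$, the minimax regret lies between the orders $\sqrt{KNT}$ and $K^{3/2}\sqrt{NT}$. Closing this gap in $K$ remains open. By Theorem~\ref{th:lowsteep}, a better upper bound must use more than the steepness given by Lemma~\ref{lem:unit}.

\appendix
\bigskip
\noindent{\Large\bf Appendix}
\medskip

Section~\ref{app:lower} proves Theorems~\ref{th:lowlin} and~\ref{th:lowsteep}. Section~\ref{app:prelim} contains the exchange inequality and the preliminary estimates on LEX. Sections~\ref{app:stoch} and~\ref{app:corr} treat stochastic and corrupted environments. Sections~\ref{app:dyadic} and~\ref{app:matroid} treat large budgets and matroid constraints.

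\section{Proofs of Theorems~\ref{th:lowlin} and~\ref{th:lowsteep}}\label{app:lower}

We use two standard facts. Let $\PP$ and $\PP'$ be the laws of the history up to a bounded stopping time $\tau$, under mean rewards $\mu$ and $\mu'$ and standard Gaussian noise. Then, for every event $E$ determined by this history,
\begin{equation}\label{eq:kl}
\mathrm{KL}(\PP,\PP')=\frac12\,\EE\sum_{t\le\tau}\big(\mu(x(t))-\mu'(x(t))\big)^2,
\qquad
|\PP(E)-\PP'(E)|\le\sqrt{\mathrm{KL}(\PP,\PP')/2}.
\end{equation}

\subsection{Proof of Theorem~\ref{th:lowlin}}\label{app:lin}

Let $m=\lfloor N/k\rfloor\ge2$, and form $k$ disjoint groups of $m$ items. The domain consists of the sets that contain at most one item of each group and no other item. For $\theta\in\{1,\dots,m\}^k$, let $\mu_\theta(x)$ be $\delta$ times the number of groups $g$ in which $x$ contains item $\theta_g$. This is a linear function on the independent sets of a matroid, so it is \Mn-concave. We take $\delta=\frac12\sqrt{m/T}$, which satisfies $k\delta\le1$.

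Fix a group $g$ and the other coordinates of $\theta$. Let $t_j$ count the rounds in which item $j$ of group $g$ is selected. Write $\EE_j$ for expectation when $\theta_g=j$, and $\EE_0$ for expectation when group $g$ contributes no reward. By \eqref{eq:kl},
\[
\EE_jt_j\le\EE_0t_j+\frac{T\delta}{2}\sqrt{\EE_0t_j}.
\]
Since $\sum_jt_j\le T$, averaging over $j$ and applying Jensen's inequality gives
\[
\frac1m\sum_j\EE_jt_j\le\frac Tm+\frac{T\delta}2\sqrt{\frac Tm}\le\frac{3T}4 .
\]
Summing over the groups, the regret averaged over $\theta$ is at least $k\delta T/4=k\sqrt{mT}/8$. The claim follows from $km\ge N/2$. \ep

\subsection{Proof of Theorem~\ref{th:lowsteep}}

Set
\[
m=b-2,\qquad D=2\lfloor\kappa/4\rfloor,\qquad n=\lceil4T/D\rceil,\qquad\delta=\tfrac1{32}\sqrt{m/n}.
\]
The hypotheses give $m\ge32$, $D\ge10$, $\kappa/4\le D\le\kappa/2$, $n\le5T/D\le T/2$ and $2D\delta\le1$.

The arms are the words of length at most $D$ over $m$ letters, viewed as a rooted tree. The block of a word consists of the word, its parent and its children. Draw a word $\theta$ of length $D$ uniformly. Let $h(x)$ be the length of the longest common prefix of $x$ and $\theta$, let $|x|$ be the length of $x$, and define
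\[
\mu_\theta(x)=1-\delta\big(|x|+D-2h(x)\big).
\]
The expression in parentheses is the tree distance from $x$ to $\theta$. Thus $\Delta(x)\le2D\delta$, and each $x\ne\theta$ has a neighbor that is better by $\delta$. Hence $\mu_\theta$ takes values in $[0,1]$ and is $\kappa$-steep.

For $0\le k<D/2$, call $t\le T$ a \emph{$k$-round} if $h(x(t))\ge k$. Let $E_k$ be the event that there are at least $n$ such rounds, and that more than half of the first $n$ of them have $h(x(t))>k$.

\medskip\noindent\underline{Bound on $\PP(E_k)$.}
Let $\PP^k$ be the joint law of $\theta$ and the history when $h$ is replaced by $\min\{h,k\}$ in the rewards. Under $\PP^k$, the last $D-k$ letters of $\theta$ are independent of the pair formed by the history and the first $k$ letters. This pair determines the $k$-rounds. Conditionally on it, a given $k$-round satisfies $h(x(t))\ge k+v$ with probability at most $m^{-v}$. Markov's inequality gives $\PP^k(E_k)\le2/m\le1/16$.

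Stop the history at the $n$-th $k$-round, or at $T$ if there is none. Apply \eqref{eq:kl} for each $\theta$ and average. The stopped joint laws satisfy
\[
\mathrm{KL}(\PP^k,\PP)\le2\delta^2n\sum_{v\ge1}(2v-1)m^{-v}\le\frac{4\delta^2n}m=\frac1{256}.
\]
The event $E_k$ is determined by $\theta$ and the stopped history, so $\PP(E_k)\le1/16+1/\sqrt{512}\le1/8$.

\medskip\noindent\underline{Bound on the regret.}
Let $F$ be the event that at least $T/2$ rounds have $h(x(t))\ge D/2$. On $F$, there are at least $n$ $k$-rounds for each $k<D/2$. If in addition $E_k$ fails, then at least $n/2$ rounds have $h(x(t))=k$. On $F$ at most $T/2$ rounds have $h(x(t))<D/2$, so at most $T/n\le D/4$ of the $D/2$ events $E_k$ fail.

Thus $F$ implies that at least $D/4$ of these events occur. Their expected number is at most $D/16$, so $\PP(F)\le1/4$. Outside $F$, more than $T/2$ rounds have gap at least $\delta D/2$. The regret averaged over $\theta$ is therefore at least
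\[
\frac3{16}\,\delta DT\ \ge\ \frac{3}{512\sqrt5}\,D^{3/2}\sqrt{mT}\ \ge\ c\,\kappa^{3/2}\sqrt{bT}.
\]
\ep

\section{Exchange inequality and Preliminaries}\label{app:prelim}

\subsection{Proof of Lemma~\ref{lem:unit}}

Fix $x$, and let $G_i=\max_{y\in A_i(x)}\mu(y)-\mu(x)\ge0$. We move a point $y$ from $x^\star$ to $x$. While $y\ne x$, there is an $i$ with $x_i>y_i$, because both vectors sum to $K$. Fact~\ref{fact:exc} provides $j$ with $x_j<y_j$ and
\[
\mu(y)-\mu(y-d_{ij})\le\mu(x+d_{ij})-\mu(x)\le G_i.
\]
Replace $y$ by $y-d_{ij}\in\cX$. Both modified coordinates move one unit toward those of $x$. The process therefore ends, and it selects each $i$ exactly $(x_i-x_i^\star)^+\le x_i$ times. Summing the inequalities gives $\Delta(x)\le\sum_ix_iG_i$. Dividing by $K$ gives \eqref{eq:steep}. \ep

\subsection{Proof of Lemma~\ref{lem:rec}}

Given the history at the end of phase $s$, the new leader is a uniformly chosen play of that phase. Hence $\EE\sum_{t\in\text{phase }s}\Delta(x(t))=n_sa_{s+1}$. Write $M_s=\max_{y\in A_s}\mu(y)$. In each round of the phase,
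\[
\Delta(x(t))=\Delta(L_s)-\big(M_s-\mu(L_s)\big)+\big(M_s-\mu(x(t))\big).
\]
Conditioning on $L_s$ and using \eqref{eq:steep} gives $\EE[M_s-\mu(L_s)]\ge a_s/\kappa$. Summing over the phase, we obtain $n_sa_{s+1}\le n_s(1-1/\kappa)a_s+r_s$. \ep

\subsection{Preliminary results}

We use the following form of \cite[Theorem 1]{zs21}.

\begin{fact}\label{fact:inf}
There is a universal constant $c_0$ with the following properties. Run Tsallis-INF for $n$ rounds on at most $b$ arms, with losses $\ell_t(\cdot)\in[0,1]$ chosen by a possibly adaptive and randomized adversary. Then, for every fixed arm $y$,
\[
\EE\sum_{t=1}^n\big(\ell_t(x(t))-\ell_t(y)\big)\le c_0\sqrt{bn}.
\]
If the loss vectors are i.i.d.\ and the mean loss of $y$ is smaller than that of every other arm by at least $d>0$, the left side is also at most $c_0b\log(en)/d$.
\end{fact}

Let $\mathcal{H}_s$ be the history just after $A_s$ is drawn. Define
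\[
\rho_s=\EE\Big[\sum_{t\in\text{phase }s}\big(M_s-\mu(x(t))\big)\,\Big|\,\mathcal{H}_s\Big],
\qquad
C_s=\sum_{t\in\text{phase }s}\max_x|\omega_t(x)|,
\]
so that $r_s=\EE\rho_s$.

\begin{lemma}\label{lem:local}
We have $\rho_s\le7c_0\sqrt{bn_s}+3\,\EE[C_s\mid\mathcal{H}_s]$. In a stochastic environment with $\Dmin>0$, we also have $\rho_s\le45c_0b\log(en_s)/\Dmin$ on the event $\{L_s=x^\star\}$.
\end{lemma}

\bp
Let $\psi(u)=\EE\chi(u+\xi_1)$. This function is $1$-Lipschitz. The map $\chi$ is nondecreasing and is the identity on $[-2,3]$. By Chebyshev's inequality, for $0\le u\le v\le1$,
\begin{equation}\label{eq:psi}
\psi(v)-\psi(u)\ge(v-u)\,\PP(|\xi_1|\le2)\ge\tfrac34(v-u).
\end{equation}
Condition on $\mathcal{H}_s$, and fix a maximizer $y$ of $\mu$ on $A_s$. Tsallis-INF faces the losses
\[
\ell_t(x)=\tfrac15\big(3-\chi(\mu(x)+\omega_t(x)+\xi_t)\big)\in[0,1].
\]
We integrate over $\xi_t$, which is independent of $(x(t),\omega_t)$ and of the past. The Lipschitz property and \eqref{eq:psi} give
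\[
5\,\EE\big[\ell_t(x(t))-\ell_t(y)\mid\mathcal{H}_s\big]
\ \ge\ \EE\Big[\tfrac34\big(\mu(y)-\mu(x(t))\big)-2\max_x|\omega_t(x)|\ \Big|\ \mathcal{H}_s\Big].
\]
Summing over the phase and applying Fact~\ref{fact:inf}, we get $\frac34\rho_s\le5c_0\sqrt{bn_s}+2\EE[C_s\mid\mathcal{H}_s]$. This proves the first claim.

For the second claim, $y=x^\star$ and the loss vectors are i.i.d. By \eqref{eq:psi}, the second part of Fact~\ref{fact:inf} applies with $d=3\Dmin/20$. It gives $\rho_s\le(20/3)^2c_0b\log(en_s)/\Dmin$. \ep

\medskip
From now on, $S$ is the phase that contains round $T$. We let this phase run to its end, with no corruption after round $T$. This can only increase the regret.

\begin{lemma}\label{lem:sum}
Suppose that $a_{s+1}\le(1-\frac3{4\kappa})a_s+w_s/n_s$ for all $s\le S$, where $w_s\ge0$. Then
\[
R^{\mathrm{LEX}}(T)\le8\kappa\Big(b+\sum_{s=1}^Sw_s\Big).
\]
\end{lemma}

\bp
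For $s\ge0$, let $u_s=bq^{s-1}$ and $z_s=u_sa_{s+1}$. Then $z_0\le b$, and $u_s\le n_s\le2u_s$ for $s\ge1$. Multiplying the hypothesis by $u_s$ gives
\[
z_s\le q\Big(1-\frac3{4\kappa}\Big)z_{s-1}+w_s\le\Big(1-\frac1{4\kappa}\Big)z_{s-1}+w_s.
\]
Hence $Z=\sum_{s=1}^Sz_s$ satisfies $Z\le(1-\frac1{4\kappa})Z+b+\sum_sw_s$, that is, $Z\le4\kappa(b+\sum_sw_s)$. By Lemma~\ref{lem:rec}, the regret is at most $\sum_{s=1}^Sn_sa_{s+1}\le2Z$. \ep

\begin{lemma}\label{lem:sched}
If $T\ge\kappa b$, then
\[
n_S\le3T,\qquad S\le1+3\kappa\log(2T),\qquad\sum_{s=1}^S\sqrt{bn_s}\le11\sqrt{\kappa bT}.
\]
\end{lemma}

\bp
Since $\sum_{s=1}^{S-1}u_s\le T$, we have
\[
u_S=b+(q-1)\sum_{s=1}^{S-1}u_s\le b+\frac T{2\kappa}\le\frac{3T}{2\kappa}.
\]
The first claim follows. So does the second, because $\log q\ge1-1/q\ge1/(3\kappa)$. Finally, $1-q^{-1/2}\ge(1-1/q)/2\ge1/(6\kappa)$, and therefore
\[
\sum_{s=1}^S\sqrt{bn_s}\le\frac{\sqrt{2bu_S}}{1-q^{-1/2}}\le6\kappa\sqrt{3bT/\kappa}\le11\sqrt{\kappa bT}.
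\]
\ep

\section{Proofs for stochastic environments}\label{app:stoch}

We prove Theorem~\ref{th:main}. If $T<\kappa b$, both bounds follow from $R^{\mathrm{LEX}}(T)\le T\le\sqrt{\kappa bT}\le\kappa b$. Assume that $T\ge\kappa b$.

\medskip\noindent\underline{Worst-case bound.}
By Lemmas~\ref{lem:rec} and~\ref{lem:local}, Lemma~\ref{lem:sum} applies with $w_s=7c_0\sqrt{bn_s}$. Using Lemma~\ref{lem:sched} and $b\le\sqrt{\kappa bT}$, we obtain
\[
R^{\mathrm{LEX}}(T)\le8(1+77c_0)\,\kappa^{3/2}\sqrt{bT}.
\]

\noindent\underline{Gap-dependent bound.}
On $\{L_s\ne x^\star\}$ we have $\Delta(L_s)\ge\Dmin$. On this event, the inequality of arithmetic and geometric means gives
\[
\rho_s\le7c_0\sqrt{bn_s}\le\frac{n_s\Delta(L_s)}{4\kappa}+\frac{49c_0^2\kappa b}{\Dmin}.
\]
On $\{L_s=x^\star\}$ we use the second claim of Lemma~\ref{lem:local}. For $s\le S$, the two cases together give
\[
r_s\le\frac{n_sa_s}{4\kappa}+w,\qquad\text{where }\ w=\frac b{\Dmin}\big(49c_0^2\kappa+45c_0\log(3eT)\big).
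\]
By Lemma~\ref{lem:rec}, Lemma~\ref{lem:sum} applies with $w_s=w$. The regret is thus at most $8\kappa(b+Sw)$, and the bound on $S$ in Lemma~\ref{lem:sched} completes the proof. \ep

\section{Proofs for corrupted environments}\label{app:corr}

\subsection{Proof of Theorem~\ref{th:corr}}

As before, we may assume that $T\ge\kappa b$. By Lemmas~\ref{lem:rec} and~\ref{lem:local}, Lemma~\ref{lem:sum} applies with $w_s=7c_0\sqrt{bn_s}+3\EE C_s$. Since $\sum_{s\le S}C_s\le C$, the worst-case bound of Section~\ref{app:stoch} increases by at most $24\kappa C$. \ep

\subsection{Proof of Proposition~\ref{prop:corr}}

Use the instances of Section~\ref{app:lin} with $k=m=K$ and $\delta=1/K$, and draw $\theta$ uniformly. Call an arm \emph{hidden} if it contains at most $h$ of the items designated by $\theta$. In every round, the adversary sets $\omega_t(x)=-\mu_\theta(x)$ on hidden arms and $\omega_t(x)=0$ on the others. Its total corruption is at most $hT/K$.

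A fixed arm fails to be hidden with probability at most
\[
\binom K{h+1}K^{-(h+1)}\le\frac1{(h+1)!}\le2^{-h}.
\]
Consider the run of $\pi$ on the observations $Y(t)=\xi_t$. This run is independent of $\theta$. With probability at least $1-T2^{-h}=1/2$, it plays only hidden arms. On that event it coincides with the corrupted run that uses the same noise and internal randomness. Each hidden arm has gap at least $1-h/K\ge1/2$. The regret averaged over $\theta$ is therefore at least $T/4$. \ep

\section{Proof of Lemma~\ref{lem:dyadic}}\label{app:dyadic}

Fix $x\in\cX$. For $i\ne j$ and $\alpha\in\ZZ_{\ge0}$, write
\[
g_{ij}(\alpha)=\mu(x+\alpha d_{ij})-\mu(x),\qquad G_{ij}=\max_\alpha g_{ij}(\alpha)\ge0.
\]

\noindent\underline{Greedy chains.}
For each $i$, let $m_i=(x_i-x_i^\star)^+$ and $z^{i,0}=x$. For $1\le v\le m_i$, let $z^{i,v}$ maximize $\mu$ among the points $z^{i,v-1}+d_{ij}$ with $j\ne i$. Since $z_i^{i,v-1}=x_i-v+1>x_i^\star$, Fact~\ref{fact:exc} applied to $z^{i,v-1}$ and $x^\star$ shows inductively that $z^{i,v}\in\cX$. Put $\gamma_{i,v}=\mu(z^{i,v})-\mu(z^{i,v-1})$. We claim that
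\begin{equation}\label{eq:chain}
\sum_{v=1}^{m_i}\gamma_{i,v}\le\sum_{j\ne i}G_{ij}.
\end{equation}

Consider a step of the chain from $z=x+\sum_{l\ne i}\zeta_ld_{il}$ to $z+d_{ij}$, where $\zeta_l\ge0$ counts the earlier steps in direction $d_{il}$. Suppose that $y=x+\zeta_jd_{ij}$ belongs to $\cX$. The point $z+d_{ij}$ exceeds $y$ in coordinate $j$, and is smaller than $y$ only in coordinate $i$. Applying Fact~\ref{fact:exc} to these two points at coordinate $j$ therefore gives
\[
\mu(z+d_{ij})+\mu(y)\le\mu(z)+\mu(y+d_{ij}).
\]
In particular $y+d_{ij}\in\cX$, so the supposition holds at every step, by induction on $\zeta_j$. The inequality also bounds the increment of this step by $g_{ij}(\zeta_j+1)-g_{ij}(\zeta_j)$. For each $j$, these bounds telescope to at most $G_{ij}$. This proves \eqref{eq:chain}.

\medskip\noindent\underline{Proof of \eqref{eq:lines}.}
We again move a point $y$ from $x^\star$ to $x$. While $y\ne x$, choose $i$ with $v=x_i-y_i\ge1$. The construction will maintain $v\le m_i$. The point $z=z^{i,v-1}$ has $z_i=y_i+1$. Fact~\ref{fact:exc} provides $j\ne i$ with $y_j>z_j\ge x_j$ and
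\[
\mu(y)-\mu(y-d_{ij})\le\mu(z+d_{ij})-\mu(z)\le\gamma_{i,v}.
\]
Replace $y$ by $y-d_{ij}\in\cX$. This lowers $x_i-y_i$ by one and preserves $y_j\ge x_j$. Hence each pair $(i,v)$ with $1\le v\le m_i$ is used exactly once. Summing gives $\Delta(x)\le\sum_{i,v}\gamma_{i,v}$, and \eqref{eq:lines} follows from \eqref{eq:chain}.

\medskip\noindent\underline{Steepness.}
Let $x+\beta d_{ij}$ and $x+\alpha d_{ij}$ belong to $\cX$, with $\beta<\alpha$. Apply Fact~\ref{fact:exc} to them at coordinate $i$. The only possible partner is $j$, so
\[
g_{ij}(\beta)+g_{ij}(\alpha)\le g_{ij}(\beta+1)+g_{ij}(\alpha-1).
\]
Thus $g_{ij}$ is finite exactly on an integer interval that starts at $0$, and it is concave there.

If $G_{ij}>0$, let $\alpha^\star\in\{1,\dots,K\}$ be a maximizer of $g_{ij}$, and let $\alpha=2^{\lfloor\log_2\alpha^\star\rfloor}$. Concavity and $g_{ij}(0)=0$ give $g_{ij}(\alpha)\ge(\alpha/\alpha^\star)G_{ij}\ge G_{ij}/2$. So in all cases, the best arm in the block of $(i,j)$ improves on $x$ by at least $G_{ij}/2$. Averaging over the $N(N+1)$ ordered pairs and using \eqref{eq:lines} gives \eqref{eq:steep} with $\kappa=2N(N+1)$. \ep

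\section{Proof of Theorem~\ref{th:matroid}}\label{app:matroid}

Set
\[
B=\min\big\{T^{2/3}(\ell+1)^{-1/3},\sqrt{2^\ell T}\big\},\qquad\epsilon=\frac B{4T},\qquad\delta=(\ell+1)\epsilon.
\]
The assumption $T\ge(\ell+1)^2$ ensures that $\delta\le1$.

\medskip\noindent\underline{Instances.}
Label the items $(k,\sigma)$, with $k\in\ZZ/\ell\ZZ$ and $\sigma\in\{0,1\}$, so that $k$ indexes the pairs. Introduce one slot for each $k$, and join both items of pair $k$ to slot $k$ by edges of weight $1$. For a set $U$ of items, let $f_\circ(U)$ be the largest weight of a matching between $U$ and the slots, divided by $\ell+1$.

For $\theta\in\{0,1\}^\ell$, define $f_\theta$ in the same way after adding, for each $k$, an edge of weight $1+\delta/\ell$ from item $(k,\theta_k)$ to slot $k+1$. All these functions take values in $[0,1]$. They are assignment valuations, and hence gross substitutes; see, e.g., \cite[Section 2.1]{os24}.

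For every feasible set $U$,
\[
f_\circ(U)=\frac{|U|}{\ell+1},\qquad0\le f_\theta(U)-f_\circ(U)\le\epsilon.
\]
A matching with fewer than $\ell$ edges has weight at most $(\ell-1)(1+\delta/\ell)<\ell$. If $U$ is feasible and $|U|=\ell$, an optimal matching is therefore perfect. In a perfect matching, if the item of pair $k$ takes slot $k+1$, then the item of pair $k+1$ must take slot $k+2$, and so on around the cycle. So either every item uses an added edge, or none does.

The first case is possible only for $U_\theta=\{(k,\theta_k):k\in\ZZ/\ell\ZZ\}$. Consequently, $f_\theta$ and $f_\circ$ agree on all other feasible sets of size $\ell$. Under $f_\theta$, every feasible set other than $U_\theta$ has gap at least $\epsilon$.

\medskip\noindent\underline{Bound on the regret.}
If the regret under $f_\circ$ exceeds $B$, we are done, so assume that it does not. Let $M$ count the rounds in which fewer than $\ell$ items are selected. Each such round costs at least $1/(\ell+1)$ under $f_\circ$, so $\EE_\circ M\le(\ell+1)B$.

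Let $t_\theta$ count the plays of $U_\theta$, and choose $\theta$ with $\EE_\circ t_\theta\le T2^{-\ell}$. By \eqref{eq:kl} and the definition of $B$,
\[
\mathrm{KL}(\PP_\circ,\PP_\theta)\le\frac{\epsilon^2}2\big((\ell+1)B+T2^{-\ell}\big)
=\frac1{32}\Big(\frac{(\ell+1)B^3}{T^2}+\frac{B^2}{2^\ell T}\Big)\le\frac1{16}.
\]
Markov's inequality gives $\PP_\circ(t_\theta\ge T/2)\le2^{1-\ell}\le1/4$. Hence $\PP_\theta(t_\theta\ge T/2)\le1/4+1/\sqrt{32}<1/2$. The regret under $f_\theta$ is therefore at least $\epsilon T/4=B/16$. \ep

\end{document}
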